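# Inference for partially observed Affine-Invariant Ornstein–Uhlenbeck diffusions of covariance matrices is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of inference for the Ornstein–Uhlenbeck process on $n\times n$ covariance matrices with the Affine-Invariant metric. Fix any positive rate of mean reversion, diffusivity and time between observations. We prove that it is NP-hard to approximate the likelihood of one transition within a factor $e^{cn^2}$. We also prove that no bridge sampler runs in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Both statements hold for diagonal observations of bounded condition number, and they persist when the squared diffusivity is a large constant multiple of $1/n$. The proof rests on a high-dimensional formula for the transition density as an integral of Poisson kernels over flags.

## 1. Introduction

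We ask whether Bayesian inference for discretely observed diffusions of covariance matrices can be carried out in time polynomial in the size of the matrices. M. N. Bui, Y. Pokern & P. Dellaportas [8] introduced Ornstein–Uhlenbeck (OU) processes on the cone $\mathcal{SP}(n)$ of positive definite matrices, for the Log-Euclidean (LE) and the Affine-Invariant (AI) metrics. The LE process is the matrix exponential of a Gaussian process, so its likelihood and bridges are explicit. For the AI process they designed a guided bridge sampler, used it in the data augmentation scheme of G. O. Roberts & O. Stramer [21], and ran it for $n=2$ and $n=3$.

Many bridge samplers are now available. Guided proposals were developed by B. Delyon & Y. Hu [11] and M. Schauer et al. [22], and were justified on compact manifolds by M. Corstanje et al. [9]. The guiding term can also be learned [16]. J. Blanchet, J. Jin & H. Liu [6] sample bridges of uniformly elliptic diffusions exactly, with finite expected cost, in each fixed dimension. These results do not give a cost polynomial in the dimension.

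We show that for the AI process no method can have such a guarantee, unless $\mathrm{NP}=\mathrm{RP}$. Given two well-conditioned diagonal observations and two candidates for the point of attraction, it is NP-hard to decide which candidate is more likely, even if the likelihood ratio exceeds $e^{cn^2}$. The order $n^2$ is the largest possible. It is also hard to produce a rough approximation of the midpoint of the bridge with non-negligible probability. These statements are Theorem 2, and they hold however weak the mean reversion is.

The argument has three steps. First, in high dimensions a bridge travels far from the point of attraction along an almost constant system of eigenvectors, and then returns. Theorem 1 identifies the law of these eigenvectors and gives the transition density. Second, for suitable endpoints we bound the resulting integral, from both sides, by an optimisation over subspaces. Third, we encode the maximum cut of a graph in that optimisation.

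The closest hardness result that we know is due to S. Gupta et al. [14]. They show that posterior sampling from a diffusion model is intractable for a prior built from a one-way function. Here there is no freedom to design the coefficients: the drift is the gradient of a squared distance, which is strongly geodesically convex. Negative curvature is known to obstruct acceleration in convex optimisation [10], and optimisation over subspaces and of principal minors is known to be hard [7, 18, 19].

Several ideas come from earlier work. Without mean reversion, the integral in Theorem 1 becomes the ground spherical function, which governs long Brownian loops in fixed dimension; see J.-P. Anker, P. Bougerol & T. Jeulin [2]. Large $n$ limits of the invariant law are studied in [17]. Our second step is in the spirit of the low-rank spherical integrals of A. Guionnet & M. Maïda [13]. The use of group representations to force a matrix to be almost scalar goes back to S. Wassermann [23] and to constructions of quantum expanders [15].

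## 2. Riemannian geometry for covariance matrices

### 2.1 The Affine-Invariant metric

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. Projections are orthogonal, and $R\star X=RXR^T$. The manifold $\mathcal{SP}(n)$ has dimension $d=n(n+1)/2$, and its AI distance is $d_{\rm AI}(X,Y)=|\log(X^{-1/2}\star Y)|$. The maps $X\mapsto R\star X$ with $R$ invertible are isometries, and $|\log X-\log Y|\le d_{\rm AI}(X,Y)$; see [5, Chapter 6]. Put
$$\mathcal K_n(L)=\{X\in\mathcal{SP}(n):\|\log X\|\le L\}.$$

Let $\lambda(X)$ be the vector of eigenvalues of $\log X$ in decreasing order, let $\alpha_{ij}=\lambda_i-\lambda_j$, and put
$$\rho=\tfrac14\sum_{i<j}(e_i-e_j),\qquad\text{so that}\qquad \rho_i=\tfrac14(n+1-2i),\quad |\rho|\le n^{3/2}.$$
If $\vartheta_{ij}$ denotes rotation in the plane of the $i$th and $j$th eigenvectors, the metric is $|d\lambda|^2+8\sum_{i<j}\sinh^2(\alpha_{ij}/2)\,d\vartheta_{ij}^2$. Hence the Laplace–Beltrami operator is
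$$\Delta=\sum_i\partial_i^2+\frac12\sum_{i<j}\coth\frac{\alpha_{ij}}2\,(\partial_i-\partial_j)+\sum_{i<j}\frac{\partial^2_{\vartheta_{ij}}}{8\sinh^2(\alpha_{ij}/2)}.\tag{1}$$

### 2.2 Flags and the Poisson kernel

An orthonormal basis $o_1,\dots,o_n$ determines a flag $\xi=(P_1,\dots,P_n)$, where $P_k=\sum_{i\le k}o_io_i^T$. We put $\rho_\xi=\sum_i\rho_io_io_i^T$ and write $d\xi$ for the uniform probability on flags. The *eigenflag* of a matrix is given by its eigenvectors, in decreasing order of eigenvalue.

For positive definite $B$ and $0\le W\le I$, define
$$\Lambda_B(W)=\log\det\big(I+(B-I)W\big).$$
If $P$ is the projection on a subspace $F$, then $\Lambda_B(P)=\log\det(B|F)$, where $B|F$ is the compression of $B$ to $F$. The Poisson kernel of $\mathcal{SP}(n)$ is
$$\mathcal P(U,\xi)=(\det U)^{-(n+1)/2}\exp\Big\{-\sum_{k=1}^n\Lambda_{U^{-1}}(P_k)\Big\}.$$

**Lemma 1.**

(i) If $\|\log B\|\le L$, then $|\Lambda_B(W)-\Lambda_B(W')|\le C_L\|W-W'\|_1$, with $C_L$ independent of the dimension.

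(ii) Any two flags satisfy $\sum_k\|P_k-P_k'\|_1\le\sqrt2\,n^{5/4}|\rho_\xi-\rho_{\xi'}|^{1/2}$.

All proofs are given in the Supplementary Material.

## 3. Ornstein–Uhlenbeck processes on $\mathcal{SP}(n)$

### 3.1 Overview

The AI process of [8] has parameters $\theta>0$, $\sigma>0$ and $M\in\mathcal{SP}(n)$, and generator
$$\frac{\sigma^2}2\Delta-\frac\theta2\nabla d^2_{\rm AI}(\cdot,M)\cdot\nabla.$$
It does not explode, and it is reversible for the density proportional to $\exp\{-\theta d_{\rm AI}^2(\cdot,M)/\sigma^2\}$. Let $p_t^M$ be its transition density with respect to Riemannian volume, and let $p_t=p_t^I$. By affine invariance,
$$p_t^M(U,V)=p_t(M^{-1/2}\star U,\;M^{-1/2}\star V),\tag{2}$$
and bridges transform in the same way. When $M=I$, we write $\Pi^{U,V}$ for the law of the bridge from $U$ at time $0$ to $V$ at time $T$.

### 3.2 Bridges in high dimensions

Define
$$\kappa=\tanh\frac{\theta T}2,\qquad s=\frac{1+\kappa}2=\frac1{1+e^{-\theta T}},\qquad \varphi(t)=\frac{\sigma^2}\theta\Big(1-\frac{\cosh\theta(t-T/2)}{\cosh(\theta T/2)}\Big).$$
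For a Borel set $\mathcal B$ of flags, put
$$Z(U,V;\mathcal B)=\int_{\mathcal B}\mathcal P(U,\xi)^s\,\mathcal P(V,\xi)^s\,d\xi,$$
and let $Z(U,V)$ be the integral over all flags.

**Theorem 1.** Fix $\theta,T,\bar\sigma,L>0$. There are constants $C,S_0$ such that the following holds whenever $\sigma\le\bar\sigma$, $S:=n\sigma^2\ge S_0$ and $U,V\in\mathcal K_n(L)$. Put $\epsilon_S=CS^{-1/200}$.

(i) The transition density satisfies
$$\Big|\log\frac{p_T(U,V)}{p_T(I,I)}-\log Z(U,V)\Big|\le\epsilon_S\,n^2.$$

(ii) Let $\xi$ be the eigenflag of $X_{T/2}$. There is an event $\mathcal G$, with $\Pi^{U,V}(\mathcal G)\ge1-e^{-n^2}$, on which
$$\big|\varphi(T/2)^{-1}\log X_{T/2}-\rho_\xi\big|\le\epsilon_S\,n^{3/2}.$$
Moreover, for every $\mathcal B$,
$$\Pi^{U,V}(\mathcal G,\ \xi\in\mathcal B)\le e^{\epsilon_Sn^2}\,\frac{Z(U,V;\mathcal B)}{Z(U,V)}.$$

**Remark 1.** By (1),
$$\tfrac12\Delta\, d_{\rm AI}^2(\cdot,I)=n+\sum_{i<j}\frac{\alpha_{ij}}2\coth\frac{\alpha_{ij}}2.\tag{3}$$
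In a flat space this quantity is constant. Lemma 2 of [8], in the arXiv version that we follow, asserts the same for the AI metric; this is not correct and we do not use it. The growth of (3) is what drives the bridge away from $M$ and makes $s$ exceed $1/2$.

## 4. Complexity of Bayesian parameter estimation

In this section the inputs and outputs of algorithms are rational matrices, and $n$ varies with the input.

**Theorem 2.** Fix $\theta,T,\bar\sigma>0$. There are constants $L,S_0,c>0$ such that the following holds for every sequence $\sigma=\sigma_n$ with $S_0/n\le\sigma_n^2\le\bar\sigma^2$ for all large $n$. In particular, it holds for constant $\sigma$.

(i) (Likelihood.) Given $U,V,M_0,M_1\in\mathcal K_n(L)$ with $U,V$ diagonal, it is NP-hard to decide which of $p_T^{M_0}(U,V)$ and $p_T^{M_1}(U,V)$ is larger. This holds under the promise that one exceeds the other by a factor $e^{3cn^2}$. Consequently it is NP-hard to approximate $p_T^M(U,V)$ within a factor $e^{cn^2}$.

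(ii) (Bridges.) Suppose that a randomised polynomial-time algorithm takes any $U,V,M\in\mathcal K_n(L)$ with $U,V$ diagonal and returns $\widehat X\in\mathcal{SP}(n)$. Suppose that $\widehat X$ can be coupled with the midpoint $X_{T/2}$ of the OU bridge from $U$ to $V$ so that
$$d_{\rm AI}(\widehat X,X_{T/2})\le c\,d_{\rm AI}(M,X_{T/2})$$
with probability at least an inverse polynomial in $n$. Then $\mathrm{NP}=\mathrm{RP}$.

**Remark 2.** Put the uniform prior on $\{M_0,M_1\}$ and observe one transition from $U$ to $V$. By (i), the posterior cannot be sampled within total variation $1/3$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The order $n^2$ in (i) cannot be increased: Theorem 1 and (2) give $\log p_T^M(U,V)=\log p_T(I,I)+O(n^2)$ on $\mathcal K_n(L)$ when $S_0$ is large.

The reduction uses two propositions. For the first, let $U_1,V_1\in\mathcal{SP}(r)$ satisfy
$$\det U_1=\det V_1=1,\qquad \tfrac12I\le U_1,V_1\le2I.\tag{4}$$
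For an $r\times r$ matrix $0\le W\le I$ and $x\in[0,1]$, put
$$f(W)=\Lambda_{U_1}(W)+\Lambda_{V_1}(W),\qquad \mathsf d(W)=\min\{\operatorname{tr}W,\ r-\operatorname{tr}W\},$$
$$\Psi(x,W)=-\frac\kappa2f(I-W)-|2x-1|\,\mathsf d(W)-C_*\operatorname{tr}(W-W^2).$$
Here $C_*$ is an absolute constant such that the sum of the first two terms is $(C_*/2)$-Lipschitz in trace norm. Rounding the eigenvalues of $W$ to $0$ or $1$ moves $W$ by at most $2\operatorname{tr}(W-W^2)$ in that norm. Therefore
$$\Psi(x,W)\le\Phi(|2x-1|),\qquad\text{where}\quad\Phi(y)=\max_{P\text{ projection}}\Big\{-\frac\kappa2f(P)-y\,\mathsf d(P)\Big\}.\tag{5}$$
For a flag in $\mathbb R^n$, let $W_k$ be the upper left $r\times r$ block of $P_k$, and define the statistic
$$\mathcal T(\xi)=\frac1n\sum_{k=1}^n\Psi(k/n,W_k).$$

**Proposition 1 (Spiked endpoints).** For every $\varepsilon>0$ there are $a>0$ and $N\in\mathbb N$, depending only on $\varepsilon$ and $\kappa$, with the following property. For any $r$ and any $U_1,V_1$ as in (4), put
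$$n=Nr,\qquad U=e^{-a}U_1\oplus I_{n-r},\qquad V=e^aV_1\oplus I_{n-r},\qquad J_0=\frac r2\Big(\log\frac2\kappa-a\Big).$$

(i) We have $\displaystyle\int\mathcal P(U,\xi)^s\,\mathcal P(V,\xi)^s\,e^{-n\mathcal T(\xi)}\,d\xi\le e^{n(J_0+\varepsilon r)}$.

(ii) For every projection $P$ of rank $r/2$ and every $t\in(0,1/4]$,
$$n^{-1}\log Z(U,V)\ge J_0-\kappa tf(P)-(t^2+t^4)r-\varepsilon r.$$

The second proposition provides matrices for which these two bounds nearly agree. Write $\operatorname{mc}(G)$ for the size of a maximum cut of a graph $G$.

**Proposition 2 (Encoding a graph).** There are absolute constants $C,\delta_0>0$ with the following properties. Given $m$, one can compute polynomially bounded integers $D,r$ with $12Dm\le r\le48Dm$, and a traceless diagonal $r\times r$ matrix $A$. Given also a graph $G$ on $m$ vertices with degrees at most three, one can compute a traceless symmetric matrix $E_G$. The computations take polynomial time, and $\|A\|,\|E_G\|\le C$.

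For $0<\gamma\le1$ and $0<\delta\le\delta_0$, put
$$U_1=e^{\delta^3E_G/2}\star e^{\delta A},\qquad V_1=e^{\delta^3E_G/2}\star e^{-\delta A},$$
$$\varpi=12\kappa\delta^4,\qquad v(G)=\varpi^2\Big(\frac r4+\frac{\gamma D}3\operatorname{mc}(G)\Big).$$
Then (4) holds, and:

(i) $\displaystyle\int_0^1\Phi(y)\,dy\le v(G)+C(\gamma^{3/2}+\delta)\varpi^2r$.

(ii) With $t=\varpi/2$, some projection $P$ of rank $r/2$ satisfies $-\kappa tf(P)-(t^2+t^4)r\ge v(G)-C\delta\varpi^2r$.

We reduce from the following problem, which is NP-hard for some $\varepsilon_0>0$; see [1, 4].

*Gap Max-Cut.* The input is a graph $G$ on $m$ vertices with degrees at most three, and an integer $0\le\ell\le3m/2$. Distinguish $\operatorname{mc}(G)\ge\ell+\varepsilon_0m$ from $\operatorname{mc}(G)\le\ell-\varepsilon_0m$.

We may take $m$ to be even and large. The constants in the reduction below are fixed in Subsection S4.

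**Algorithm 1 (From cuts to covariance matrices).**

1. Let $G_0$ consist of $\ell$ edges of a cubic bipartite graph on $m$ vertices. Then $\operatorname{mc}(G_0)=\ell$.
2. Take as observations $U=e^{-aI+\delta A}\oplus I_{n-r}$ and $V=U^{-1}$.
3. Take as candidates $M_1=e^{-\delta^3E_G}\oplus I_{n-r}$ and $M_0=e^{-\delta^3E_{G_0}}\oplus I_{n-r}$.
4. Use one of the following two tests.
   - (a) Accept if $p_T^{M_1}(U,V)>p_T^{M_0}(U,V)$.
   - (b) Run the bridge sampler on $(U,V,M_1)$, and let $\widehat\xi$ be the eigenflag of $M_1^{-1/2}\star\widehat X$. Accept if $\mathcal T(\widehat\xi)>v(G_0)$, where $\mathcal T$ is built from $G$.

## 5. Discussion

The LE and AI processes are defined by the same equation, and they differ only in the metric. In the LE case, likelihood ratios and bridges require only Gaussian calculations. In the AI case both are NP-hard to approximate. No choice of guiding term, time change or learned score can therefore give a polynomial guarantee for all well-conditioned data, unless $\mathrm{NP}=\mathrm{RP}$.

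Theorem 2 is a worst-case statement as $n\to\infty$, and we have not tried to make its constants realistic. It says nothing against the computations of [8] for small $n$. It also does not cover small $n\sigma^2$ or observations drawn from the model itself. A general guarantee for AI inference must use some restriction of this kind.

## Supplementary material

Subsection S1 proves Lemma 1 and Theorem 1. Subsections S2 and S3 prove Propositions 1 and 2, and Subsection S4 proves Theorem 2. Notation introduced in a subsection is local to it.

### S1. The transition density in high dimensions

**Proof of Lemma 1.** (i) The gradient of $\Lambda_B$ at $W$ is
$$(B-I)-(B-I)W^{1/2}\big(I-W+W^{1/2}BW^{1/2}\big)^{-1}W^{1/2}(B-I).$$
The matrix being inverted is at least $e^{-L}I$, so the operator norm of the gradient is bounded in terms of $L$.

(ii) The numbers $q_{ij}=\langle o_i,o_j'\rangle^2$ sum to $n$. We have
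$$\sum_k|P_k-P_k'|^2=\sum_{i,j} q_{ij}|i-j|,\qquad 4|\rho_\xi-\rho_{\xi'}|^2=\sum_{i,j} q_{ij}(i-j)^2.$$
By Cauchy–Schwarz the first sum is at most $2\sqrt n\,|\rho_\xi-\rho_{\xi'}|$. Finally, $\sum_k\|P_k-P_k'\|_1\le n\big(\sum_k|P_k-P_k'|^2\big)^{1/2}$. ∎

In the rest of this subsection $M=I$, the positive constants $c,C$ depend only on $\theta,T,\bar\sigma,L$, and $S$ is large. Note that $S\le\bar\sigma^2n$ and $\varphi(t)\asymp\sigma^2\min\{t,T-t\}$. Put
$$J(\lambda)=\prod_{i<j}\frac{\sinh(\alpha_{ij}/2)}{\alpha_{ij}/2},\qquad\text{so that}\qquad 0\le\log J(\lambda)\le2\langle\rho,\lambda\rangle.$$

**Lemma S1 (Short times).** Let $0<t\le1$ and $D=|\lambda(x)|+|\lambda(y)|$. Then
$$\log p_t(x,y)=c_t-\frac{d_{\rm AI}^2(x,y)}{2\sigma^2t}-\frac12\log J\big(\lambda(x^{-1/2}\star y)\big)+\frac{\theta(|\lambda(x)|^2-|\lambda(y)|^2)}{2\sigma^2}+\mathcal E,$$
where $c_t=-\frac d2\log(2\pi\sigma^2t)-\frac12\sigma^2|\rho|^2t$ and
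$$-Ct\Big(n^2+\frac{D^2}{\sigma^2}\Big)\le\mathcal E\le C\min\Big\{tSn^2,\ \ tn^{3/2}D+n^2\big(t+t^{3/2}S^{1/2}+t^3S\big)\Big\}.$$

*Proof.* Let $h=e^{-\theta|\lambda|^2/(2\sigma^2)}$. The ground state transform gives $p_t(x,y)=k_t(x,y)h(y)/h(x)$, where $k_t$ is the heat kernel of $\frac{\sigma^2}2\Delta-Q$ and
$$Q=\frac{\theta^2|\lambda|^2}{2\sigma^2}-\frac\theta4\Delta|\lambda|^2.$$
By (3), $0\le\frac12\Delta|\lambda|^2\le d+2\langle\rho,\lambda\rangle$. Hence
$$-\frac{\theta^2|\lambda|^2}{2\sigma^2}\le-Q\le\frac{\theta d}2+\min\Big\{\frac{\sigma^2|\rho|^2}2,\ \theta|\rho||\lambda|\Big\}.$$

We use the formula of K. D. Elworthy & A. Truman [12]. On a Cartan–Hadamard manifold, let $J_y$ be the Jacobian of the exponential map at $y$. If the integrand below is continuous and bounded above, then
$$k_t(x,y)=\frac{e^{-d^2_{\rm AI}(x,y)/(2\sigma^2t)}}{(2\pi\sigma^2t)^{d/2}J_y(x)^{1/2}}\;\mathbb E\exp\int_0^t\Big(\frac{\sigma^2}2J_y^{1/2}\Delta J_y^{-1/2}-Q\Big)(\zeta_\tau)\,d\tau.$$
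Here $d_{\rm AI}(\zeta_\cdot,y)$ has the law of the norm of a Brownian bridge in $\mathbb R^d$, with variance parameter $\sigma^2$, from a point of norm $d_{\rm AI}(x,y)$ to $0$.

In our case $J_y(x)=J(\lambda(x^{-1/2}\star y))$. From (1) and the addition formula for $\coth$,
$$J^{1/2}\Delta J^{-1/2}=-|\rho|^2-\sum_{i<j}\Big(\frac1{2\alpha_{ij}^2}-\frac1{8\sinh^2(\alpha_{ij}/2)}\Big).$$
Each bracket lies in $[0,1/24]$.

We may realise $\zeta$ so that $|\lambda(\zeta_\tau)|\le2D+\beta^*$, where $\beta^*$ is the maximal norm of a Brownian bridge from $0$ to $0$. We have $\mathbb E(\beta^*)^2\le C\sigma^2n^2t$. Gaussian concentration gives
$$\log\mathbb Ee^{q\beta^*}\le C(q\sigma n\sqrt t+q^2\sigma^2t)\qquad(q\ge0).$$
The lower bound on $\mathcal E$ now follows from Jensen's inequality. The two upper bounds follow from the two upper bounds on $-Q$, taking $q=\theta t|\rho|$ for the second. ∎

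Let $\mathbb P$ be the law of the OU process started at $I$. The matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two, so they are not visited at positive times. By (1), $\lambda_t=\lambda(X_t)$ solves
$$d\lambda=\sigma\,dB+\big(\sigma^2\rho+\sigma^2b(\lambda)-\theta\lambda\big)dt,\qquad b(\lambda)=\frac12\sum_{i<j}\frac{e_i-e_j}{e^{\alpha_{ij}}-1},$$
where $B$ is a Brownian motion in $\mathbb R^n$. Note that $\langle\rho,b\rangle\ge0$. Itô's formula is applied below on $[t',t]$, and then $t'\downarrow0$.

Put $u(t)=2e^{\theta t}/(1+e^{\theta T})$, so that $u'=\theta u$ and $\varphi'=\sigma^2(1-u)-\theta\varphi$. Let $\mathbb Q$ be the Girsanov transform of $\mathbb P$ under which $\widetilde B=B+\sigma\rho\int_0^\cdot u$ is a Brownian motion. Then $z=\lambda-\varphi\rho$ solves
$$dz=\sigma\,d\widetilde B+(\sigma^2b-\theta z)\,dt.\tag{S1}$$

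**Lemma S2 (Change of measure).** On paths up to time $T/2$, we have $d\Pi^{I,I}/d\mathbb Q\le e^{Cn^2\log S}$. There is also a continuous $\mathbb Q$-martingale $m$, with $m_0=0$ and $d\langle m\rangle\le\sigma^2dt$, such that
$$|z_t|\le C\sqrt n\log S+m_t\qquad(0\le t\le T).\tag{S2}$$

*Proof.* For $\alpha>0$ and $q\ge0$ we have $(\alpha-q)/(e^\alpha-1)\le e^{-q}$. Therefore
$$2\langle z,b\rangle=\sum_{i<j}\frac{\alpha_{ij}-\varphi\,(j-i)/2}{e^{\alpha_{ij}}-1}\le\min\{n^2,2n/\varphi\}.$$
The drift of $|z|^2$ is thus at most $\sigma^2(n+\min\{n^2,2n/\varphi\})$. The integral of this bound over $[0,T]$ is at most $Cn\log S$. It follows that $\mathbb E_{\mathbb Q}|z_t|^2\le Cn\log S$, and Itô's formula for $(n+|z|^2)^{1/2}$ gives (S2). Pairing (S1) with $\rho$ gives
$$\sigma^2\,\mathbb E_{\mathbb Q}\int_0^T\langle\rho,b\rangle\,dt\le Cn^2\log S.$$

Itô's formula for $u(t)\langle\rho,\lambda_t\rangle$ shows that, up to time $t$,
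$$\log\frac{d\mathbb P}{d\mathbb Q}=(\text{deterministic})+u(t)\langle\rho,\lambda_t\rangle-\sigma^2\int_0^tu\,\langle\rho,b\rangle.$$
Take $t=T-1/S$. Lemma S1 gives
$$-Cn^2-Cn|\lambda(x)|^2\le\log p_{1/S}(x,I)-c_{1/S}\le Cn^2-\tfrac n4|\lambda(x)|^2.$$
Also $\varphi(t)\le C/n$, so $\mathbb E_{\mathbb Q}|\lambda_t|^2\le Cn\log S$.

Put $H=(d\mathbb P/d\mathbb Q)\,p_{1/S}(X_t,I)$. The estimates above show that, for one deterministic number $c^*$,
$$\log H\le c^*+Cn^2,\qquad \mathbb E_{\mathbb Q}\log H\ge c^*-Cn^2\log S.$$
Since $d\Pi^{I,I}/d\mathbb Q=H/\mathbb E_{\mathbb Q}H$ up to time $t$, Jensen's inequality completes the proof. ∎

From now on $t_0=S^{-3/4}$ and $\epsilon=S^{-1/16}$. Let $\xi_t$ be the eigenflag of $X_t$, let $\xi=\xi_{T/2}$, and put
$$\chi(\lambda)=\sum_{i,j}\frac1{1+|\lambda_i-\lambda_j|}.$$

**Lemma S3 (Concentration).** For a suitable $C$, let $\mathcal G$ be the event that, for $t\in\{t_0,T/2,T-t_0\}$,
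$$|z_t|\le C\epsilon\,\varphi(t)n^{3/2},\qquad\chi(\lambda_t)\le C\epsilon^{1/2}n^2,\qquad|\rho_{\xi_t}-\rho_\xi|\le C\epsilon^{1/4}n^{3/2}\log S.$$
Then $\Pi^{I,I}(\mathcal G^c)\le\exp(-cn^2S^{1/8})$.

*Proof.* The law $\Pi^{I,I}$ is invariant under time reversal. By Lemma S2, it therefore suffices to treat $t\le T/2$ under $\mathbb Q$.

Let $q=\epsilon\sigma^2n^{3/2}$. By the exponential martingale inequality, $m_t\le q(t+t_0)$ for all $t$, except with probability $\exp(-2q^2t_0/\sigma^2)=\exp(-2n^2S^{1/8})$. Since $qt_0=\sqrt n\,S^{3/16}$, (S2) then gives the first inequality on the whole of $[t_0,T/2]$.

The second inequality follows on the same interval. At most $C\epsilon n$ indices have $|z_i|>\epsilon^{1/2}\varphi n$. At most $C\epsilon^{1/2}n^2$ pairs have $|i-j|\le8\epsilon^{1/2}n$. All remaining pairs satisfy $|\lambda_i-\lambda_j|\ge2\epsilon^{1/2}\varphi n\ge c\epsilon^{-1/2}$, because $\varphi n\ge cS^{1/4}$.

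For the third inequality, let $Y=\log X$. By (1), the matrix $\Gamma=\frac12\Delta Y$ has the same eigenvectors as $Y$. Its $i$th eigenvalue is $\sum_{j\ne i}\beta(\lambda_i-\lambda_j)$, where
$$\beta(\alpha)=\frac14\coth\frac\alpha2-\frac\alpha{8\sinh^2(\alpha/2)}.$$
The function $\beta$ is odd, and $|\beta(\alpha)-\frac14|\le C/(1+\alpha)$ for $\alpha>0$. Thus $|\Gamma_t-\rho_{\xi_t}|^2\le Cn\chi(\lambda_t)$.

Under $\mathbb Q$ the drift of $Y$ is $\sigma^2\Gamma-\sigma^2u\rho_{\xi_t}-\theta Y$. Writing $\mathcal M$ for its martingale part, we get
$$d\Big(\frac Y\varphi\Big)=\frac{d\mathcal M}\varphi+\frac{\sigma^2}\varphi\Big[(\Gamma-\rho_{\xi_t})+(1-u)\Big(\rho_{\xi_t}-\frac Y\varphi\Big)\Big]dt.$$
Here $|\rho_{\xi_t}-Y/\varphi|=|z|/\varphi$. By the first two inequalities, the drift term has integral of norm at most $C\epsilon^{1/4}n^{3/2}\log S$ over $[t_0,T/2]$.

Since $\log$ is $1$-Lipschitz, the component of $\int_{t_0}^{T/2}d\mathcal M/\varphi$ in any fixed unit direction has quadratic variation at most $C/(\sigma^2t_0)$. Take a union bound over a $\frac12$-net of the unit sphere. The norm of this integral exceeds $\epsilon n^{3/2}$ with probability at most $5^d\exp(-cn^2S^{1/8})$. The third inequality follows. ∎

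**Proof of Theorem 1.** Put $\ell_U(y)=p_{t_0}(U,y)/p_{t_0}(I,y)$. Let $\mathcal A$ be an event determined by the path on $[t_0,T-t_0]$. The Markov property and reversibility give
$$\frac{p_T(U,V)}{p_T(I,I)}\,\Pi^{U,V}(\mathcal A)=e^{-\theta|\lambda(V)|^2/\sigma^2}\;\mathbb E^{I,I}\big[\ell_U(X_{t_0})\,\ell_V(X_{T-t_0});\mathcal A\big].\tag{S3}$$
The first factor on the right is $e^{O(n^2/S)}$.

Write $\lambda=\lambda(y)$ and $\lambda(U^{-1/2}\star y)=\lambda+w$. The min–max principle gives $|w_i|\le L$. By Lemma S1,
$$\log\ell_U(y)=-\frac{2\langle\lambda,w\rangle+|w|^2}{2\sigma^2t_0}-\frac12\log\frac{J(\lambda+w)}{J(\lambda)}+O\Big(\frac{n^2}S\Big)+\mathcal E-\mathcal E'.\tag{S4}$$
The derivative of $\log\{\sinh(\alpha/2)/(\alpha/2)\}$ is within $C/(1+\alpha)$ of $\frac12$. So the second term of (S4) equals $-\langle\rho,w\rangle+O(\chi(\lambda))$.

*The complement of $\mathcal G$.* Let $g=|m_{t_0}|/(\sigma\sqrt{t_0})$, so that $\mathbb Q(g>x)\le2e^{-x^2/2}$. By (S2), $|\lambda_{t_0}|\le C\sigma^2t_0n^{3/2}+\sigma\sqrt{t_0}\,g$. Substituting in (S4) gives
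$$\log\ell_U(X_{t_0})\le C(n^2+ng+t_0^2g^2).$$
Hence $\mathbb E_{\mathbb Q}\,\ell_U(X_{t_0})^4\le e^{Cn^2}$. By Lemmas S2 and S3, time reversal and Hölder's inequality, the right side of (S3) with $\mathcal A=\mathcal G^c$ is at most $\exp(-cn^2S^{1/8})$.

*The event $\mathcal G$.* Take $y=X_{t_0}$. Since $\varphi'(0)=\kappa\sigma^2$, we have $|\lambda-\kappa\sigma^2t_0\rho|\le C\epsilon\sigma^2t_0n^{3/2}$. Lemma S1 gives $|\mathcal E|+|\mathcal E'|\le Cn^2S^{-1/2}$. Also $|w|^2/(\sigma^2t_0)\le Cn^2S^{-1/4}$. So (S4) becomes
$$\log\ell_U(y)=-2s\langle\rho,w\rangle+O(\epsilon^{1/2}n^2).\tag{S5}$$

Let $(P_k)$ be the eigenflag of $y$. We claim that
$$0\le\sum_{i\le k}w_i-\Lambda_{U^{-1}}(P_k)\le C\sum_ie^{-|\lambda_i-\lambda_k|}.\tag{S6}$$
The eigenvalues of $y^{1/2}U^{-1}y^{1/2}$ are $e^{\lambda_i+w_i}$. The product of the $k$ largest is at least the determinant of the compression to the range of $P_k$. This gives the left inequality.

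For the right inequality, put $H=e^{-\lambda_k}y$. Then
$$\sum_{i\le k}(\lambda_i+w_i-\lambda_k)\le\log\det(I+U^{-1}H)=\log\det(I+H)+\Lambda_{U^{-1}}\big(H(I+H)^{-1}\big).$$
Both $\log\det(I+H)-\sum_{i\le k}(\lambda_i-\lambda_k)$ and $\|H(I+H)^{-1}-P_k\|_1$ are at most $\sum_ie^{-|\lambda_i-\lambda_k|}$. Lemma 1(i) now gives (S6).

We have $2\langle\rho,w\rangle=\sum_k\sum_{i\le k}w_i+\frac{n+1}2\log\det U$. Summing (S6) over $k$ therefore gives
$$2\langle\rho,w\rangle=-\log\mathcal P(U,\xi_{t_0})+O(\chi(\lambda)).$$
By Lemma 1, replacing $\xi_{t_0}$ by $\xi$ costs $O(n^2\epsilon^{1/8}\sqrt{\log S})$. Hence, by (S5), on $\mathcal G$,
$$\log\ell_U(X_{t_0})=s\log\mathcal P(U,\xi)+O(n^2S^{-1/200}).$$
The same holds for $\ell_V(X_{T-t_0})$, with $V$ in place of $U$.

Both $\Pi^{I,I}$ and $\mathcal G$ are invariant under orthogonal conjugation. So $\xi$ is uniform under $\Pi^{I,I}(\cdot\mid\mathcal G)$, and (S3) gives
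$$\frac{p_T(U,V)}{p_T(I,I)}\,\Pi^{U,V}(\mathcal G,\ \xi\in\mathcal B)=e^{O(n^2S^{-1/200})}\,Z(U,V;\mathcal B).$$
Finally $Z(U,V)\ge e^{-Cn^2}$, while the contribution of $\mathcal G^c$ is at most $\exp(-cn^2S^{1/8})$. Both parts of the theorem follow. ∎

### S2. The integral over flags for spiked endpoints

A *path* is a function $W$ from $[0,1]$ to symmetric $r\times r$ matrices that is non-decreasing in the Loewner order, with $W(0)=0$ and $W(1)=I$. Its almost everywhere derivative is $W'$. A path is *regular* if it is continuous and piecewise linear with $W'>0$.

**Lemma S4 (Laplace principle).** Suppose that $|\Theta(x,W)|\le C_0r$ and
$$|\Theta(x,W)-\Theta(\tilde x,\widetilde W)|\le C_0\big(r|x-\tilde x|+\|W-\widetilde W\|_1\big).$$
Put $\mathcal I(W)=\int_0^1\{\frac12\log\det W'+\Theta(x,W)\}\,dx$. For every $\varepsilon>0$ there is $N=N(\varepsilon,C_0)$ such that, for $n=Nr$,
$$\sup_{\text{paths}}\mathcal I-\varepsilon r\le\frac1n\log\int\exp\Big\{\sum_{k=1}^n\Theta(k/n,W_k)\Big\}\,d\xi\le\sup_{\text{regular paths}}\mathcal I+\varepsilon r.$$

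*Proof.* Let $K$ divide $N$, let $b=n/K>r$, and put $D_j=W_{jb}-W_{(j-1)b}$. The vector $D=(D_1,\dots,D_K)$ has the matrix Dirichlet law [20]. Its density is proportional to $\prod_j(\det D_j)^{(b-r-1)/2}$ on the convex set $\mathcal D=\{D_j>0,\ \sum_jD_j=I\}$, which has dimension at most $Kr^2$.

Thus the density is proportional to $e^{-\beta_0\mathsf H}$, where
$$\mathsf H(D)=-\frac b2\sum_j\log\det(KD_j),\qquad\beta_0=1-\frac{r+1}b.$$
The function $\mathsf H$ is convex and non-negative, and it vanishes at the centre of $\mathcal D$.

Let $W^D$ be the regular path with increments $D_j$ on the grid of mesh $1/K$. Since $\sum_j\operatorname{tr}D_j=r$,
$$\sum_k\Theta(k/n,W_k)=n\int\Theta(x,W^D)\,dx+O(C_0nr/K).$$
Moreover $n\int\Theta(x,W^D)\,dx=n\mathcal I(W^D)+\mathsf H(D)$.

*Upper bound.* Let $\mathcal I^*\ge-C_0r$ be the supremum over regular paths, and let $0<\tau<1$. Then
$$n\int\Theta(x,W^D)\,dx-n\mathcal I^*\le\min\{\mathsf H,2C_0nr\}\le(1-\tau)\mathsf H+2\tau C_0nr.$$
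Contracting $\mathcal D$ towards its centre and using convexity gives
$$\int e^{-\beta\mathsf H}\le(\beta_0/\beta)^{Kr^2}\int e^{-\beta_0\mathsf H}\qquad(0<\beta\le\beta_0).$$
Hence $\mathbb Ee^{(1-\tau)\mathsf H}\le(2/\tau)^{Kr^2}$ as soon as $(r+1)/b\le\tau/2$.

*Lower bound.* Let $W^*$ be a path with $\mathcal I(W^*)>-\infty$, and let $D^*$ be its increments on the grid. By Jensen's inequality, $-\mathsf H(D^*)\ge\frac n2\int\log\det W^{*\prime}$. By convexity, the event $D\in(1-\tau)D^*+\tau\mathcal D$ has probability at least $\tau^{Kr^2}e^{-\mathsf H(D^*)}$. On this event,
$$\sum_k\Theta(k/n,W_k)=n\int\Theta(x,W^*)\,dx+O\big(C_0nr(\tau+1/K)\big).$$

Since $Kr^2=nrK/N$, it remains to choose $\tau$ small, $K$ large, and then $N$ large. ∎

Let $U,V$ be as in Proposition 1. Then $\mathcal P(U,\xi)^s\mathcal P(V,\xi)^s=\exp\sum_k\Theta_0(W_k)$, where
$$\Theta_0=-s\big(\Lambda_{e^aU_1^{-1}}+\Lambda_{e^{-a}V_1^{-1}}\big).$$
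Let $\mathcal J$ be the functional $\mathcal I$ for $\Theta=\Theta_0$. The substitution $R=W(I-W)^{-1}$ gives $W'=(I+R)^{-1}R'(I+R)^{-1}$, and hence
$$2\mathcal J(W)=\int_0^1\big(\log\det R'-\mathcal L(R)\big)\,dx,$$
where
$$\mathcal L(R)=(1+\kappa)\big[\log\det(e^{-a}U_1+R)+\log\det(e^aV_1+R)\big]-2\kappa\log\det(I+R).$$
Write $h(x)=-x\log x-(1-x)\log(1-x)$. We have $h(\frac12\pm t)\le\log2-2t^2$ for all $t\le\frac12$, and $h(\frac12\pm t)\ge\log2-2t^2-2t^4$ for $0\le t\le\frac14$.

**Lemma S5 (Upper bound).** If $a$ is large enough in terms of $\varepsilon$ and $\kappa$, then every regular path satisfies
$$\mathcal J(W)\le J_0+\int_0^1\Psi(x,W(x))\,dx+\varepsilon r.$$

*Proof.* We use a small parameter $\eta$ and a large parameter $b$, both chosen before $a$. The constants in $O(\cdot)$ are absolute, while $C'$ may depend on $\eta$ and $b$.

For $0<x<1$, let $m_j$, $\mu_j$ and $\nu_j$ be the eigenvalues of $R(x)$ relative to $I$, $U_1$ and $V_1$, each in increasing order. Let $u_j$ and $v_j$ be the eigenvectors for $\mu_j$ and $\nu_j$, orthonormal for $U_1$ and $V_1$ respectively. By (4), $\mu_j/m_j$ and $\nu_j/m_j$ lie in $[\frac12,2]$. All these eigenvalues are locally Lipschitz and increase strictly from $0$ to $\infty$. By analytic perturbation theory, $\mu_j'=u_j^TR'u_j$ and $\nu_j'=v_j^TR'v_j$ almost everywhere.

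*Step 1: a linear bound for $\log\det R'$.* Define $x_j$ by $m_j(x_j)=1$. Put $\omega_j(x)=x_j+\eta$ for $x<x_j$, and $\omega_j(x)=1-x_j+\eta$ otherwise. Put
$$\psi_1(\mu)=1-(1+e^a\mu)^{-\kappa},\qquad\psi_2(\nu)=(1+e^a/\nu)^{-\kappa}+\frac{\eta\nu}{1+\nu},$$
$$\mathsf G=\sum_j\omega_j\big(\psi_1'(\mu_j)\,u_ju_j^T+\psi_2'(\nu_j)\,v_jv_j^T\big).$$
The function $w_j=\psi_1(\mu_j)+\psi_2(\nu_j)$ increases from $0$ to $2+\eta$. For large $a$ we have $w_j(x_j)\in[1-\eta,1+2\eta]$. Therefore
$$\int_0^1\operatorname{tr}(\mathsf GR')\,dx=\sum_j\int_0^1\omega_jw_j'\,dx\le(1+2\eta)^2r.$$
Since $\log\det(\mathsf GR')\le\operatorname{tr}(\mathsf GR')-r$, we obtain
$$2\mathcal J(W)\le O(\eta r)-\int_0^1\big(\log\det\mathsf G+\mathcal L(R)\big)\,dx.\tag{S7}$$

*Step 2: comparison of eigenspaces.* Fix $x$. Call $j$ *small* if $m_j\le e^{-b}$, *large* if $m_j\ge e^b$, and *middle* otherwise. Let there be $i$ small and $q$ middle indices, and put $\mathsf e=q+e^{-b}r$. Let $\widehat P$ be the spectral projection of $R$ for the indices that are not large. Put $\hat u=\Lambda_{U_1}(\widehat P)$ and $\hat v=\Lambda_{V_1}(\widehat P)$.

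Let $F_0$, $F_u$ and $F_v$ be the spans of the first $i$ eigenvectors relative to $I$, $U_1$ and $V_1$. A unit vector $y$ in any of them has $y^TRy\le4e^{-b}$, and so $|(I-\widehat P)y|\le2e^{-b}$. The three corresponding projections are thus within $O(\mathsf e)$ of $\widehat P$ in trace norm. By Lemma 1(i), for each of these subspaces $F$,
$$\log\det(U_1|F)=\hat u+O(\mathsf e),\qquad\log\det(V_1|F)=\hat v+O(\mathsf e).\tag{S8}$$

Among $i$-dimensional subspaces, $\det(R|F)/\det(U_1|F)$ has minimum $\prod_{j\le i}\mu_j$, attained at $F_u$. Likewise $\det(R|F)$ has minimum $\prod_{j\le i}m_j$, attained at $F_0$. So $\sum_{j\le i}\log(\mu_j/m_j)$ lies between $-\log\det(U_1|F_u)$ and $-\log\det(U_1|F_0)$. The sum over all $j$ vanishes, because $\det U_1=1$. The same reasoning applies to $\nu_j$. Hence
$$\sum_{\text{large}}\log\frac{\mu_j}{m_j}=\hat u+O(\mathsf e),\qquad\sum_{\text{large}}\log\frac{\nu_j}{m_j}=\hat v+O(\mathsf e).\tag{S9}$$

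*Step 3: the determinant of $\mathsf G$.* The basis $(v_j)$ has determinant $\pm1$. Let $Y$ be the $r\times i$ matrix of coordinates of $u_1,\dots,u_i$ in this basis, and let $\widehat Y$ consist of its first $i+q$ rows. Then $\det Y^TY=\det(V_1|F_u)/\det(U_1|F_u)$.

A vector of $F_u$ with coordinates $y$ satisfies $\sum_j\nu_jy_j^2\le8e^{-b}|y|^2$. Its large coordinates therefore have squared norm at most $16e^{-2b}|y|^2$. Together with (S8), this gives
$$\log\det\widehat Y^T\widehat Y=\hat v-\hat u+O(\mathsf e).$$

Expand $\det\mathsf G$ by the Cauchy–Binet formula, in which all terms are non-negative. Keep only the terms that use every small $u_j$, every large $v_j$, and $q$ of the other $v_j$. The squared determinants in these terms sum to $\det\widehat Y^T\widehat Y$. If $j$ is not large, then $\omega_j\psi_2'(\nu_j)\ge\eta^2(1+2e^b)^{-2}$. Also $\omega_j\le2$. Thus
$$\log\det\mathsf G\ge\sum_j\log\omega_j+\sum_{\text{small}}\log\psi_1'(\mu_j)+\sum_{\text{large}}\log\psi_2'(\nu_j)+\hat v-\hat u-C'q-O(e^{-b}r).$$

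*Step 4: adding $\mathcal L$.* We have $\mathcal L(R)=\sum_j\mathcal L_j$, where
$$\mathcal L_j=(1+\kappa)\big[\log(e^{-a}+\mu_j)+\log(e^a+\nu_j)\big]-2\kappa\log(1+m_j).$$
Moreover,
$$\psi_1'(\mu)=\kappa e^{-\kappa a}(e^{-a}+\mu)^{-1-\kappa},\qquad\psi_2'(\nu)\ge\kappa e^a\nu^{\kappa-1}(e^a+\nu)^{-1-\kappa}.$$
For small, large and middle $j$ respectively, this gives
$$\begin{aligned}
\log\psi_1'(\mu_j)+\mathcal L_j&\ge a+\log\kappa-2e^{-b},\\
\log\psi_2'(\nu_j)+\mathcal L_j&\ge a+\log\kappa-2e^{-b}+(1+\kappa)\log\frac{\mu_j}{m_j}-(1-\kappa)\log\frac{\nu_j}{m_j},\\
\mathcal L_j&\ge a+\log\kappa+\kappa a-C'.
\end{aligned}$$
Now use (S9) and the identity $\hat v-\hat u+(1+\kappa)\hat u-(1-\kappa)\hat v=\kappa f(\widehat P)$. We obtain
$$\log\det\mathsf G+\mathcal L(R)\ge\sum_j\log\omega_j+r(a+\log\kappa)+\kappa f(\widehat P)+(\kappa a-C')q-O(e^{-b}r).\tag{S10}$$

*Step 5: integration.* We have $-\int\log\omega_j\le h(x_j)\le\log2-2(x_j-\frac12)^2$. With $l(x)=\#\{j:x_j\le x\}$,
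$$\sum_j(x_j-\tfrac12)^2=\int_0^{1/2}(1-2x)\,l\,dx+\int_{1/2}^1(2x-1)(r-l)\,dx.$$
So (S7) and (S10) give
$$\mathcal J(W)\le J_0+\int_0^1\Big[-\frac\kappa2f(\widehat P)-|2x-1|\min\{l,r-l\}-\frac{\kappa a-C'}2\,q\Big]dx+O\big((\eta+e^{-b})r\big).$$
Each of $\|I-W-\widehat P\|_1$, $|l-\operatorname{tr}W|$ and $\operatorname{tr}(W-W^2)$ is at most $\mathsf e$. For large $a$, the integrand is therefore at most $\Psi(x,W)+O(e^{-b}r)$. Choosing $\eta$ and $e^{-b}$ small in terms of $\varepsilon$ completes the proof. ∎

**Lemma S6 (Lower bound).** Let $a$ be large enough in terms of $\varepsilon$ and $\kappa$. For every projection $P$ of rank $r/2$ and every $t\in(0,\frac14]$, some path satisfies
$$\mathcal J(W)\ge J_0-\kappa tf(P)-(t^2+t^4)r-\varepsilon r.$$

*Proof.* Let $F$ be the range of $P$. For $B\in\{U_1,V_1\}$, write $B=B^{(1)}+B^{(2)}$, where $B^{(2)}=BP(B|F)^{-1}PB$. The matrix $B^{(1)}$ is a Schur complement. It vanishes on $F$ and has spectrum in $[\frac12,2]$ on $F^\perp$. If $Y\ge0$ vanishes on $F$ and $c>0$, then
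$$\det(Y+cB^{(2)})=\det(Y|F^\perp)\,\det(cB|F).\tag{S11}$$
Put $u_2=-u_1=\Lambda_{U_1}(P)$ and $v_2=-v_1=\Lambda_{V_1}(P)$. By (4), $u_1=\log\det(U_1^{(1)}|F^\perp)$ and $v_1=\log\det(V_1^{(1)}|F^\perp)$.

Let $x_1=\frac12-t$ and $x_2=\frac12+t$, and fix a small $\eta>0$. For $i=1,2$, define $y_i$ and $z_i$ by
$$(1+y_i)^{-\kappa}=1-(1-\eta)\frac x{x_i}\quad(x\le x_i),\qquad(1+1/z_i)^{-\kappa}=1-(1-\eta)\frac{1-x}{1-x_i}\quad(x\ge x_i).$$
Let $y_i$ be constant after $x_i$, and let $z_i=0$ before $x_i$. The matrix function
$$R=e^{-a}\big(y_1U_1^{(1)}+y_2U_1^{(2)}\big)+e^a\big(z_1V_1^{(1)}+z_2V_1^{(2)}\big)$$
increases from $0$ to $\infty$. So $W=R(I+R)^{-1}$ is a path.

The $y_i$ are bounded above, and the non-zero values of the $z_i$ are bounded below, in terms of $\eta$ and $\kappa$. In each of the four matrices listed below, discard the terms of lower order in $e^a$. This changes the matrix by a factor $1+O_{\eta,\kappa}(e^{-a})$ in the Loewner order. What remains is block diagonal or is covered by (S11). Up to $O_{\eta,\kappa}(e^{-a}r)$, its log-determinant is the sum over $i=1,2$ of the following entries.

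| Matrix | $x<x_i$ | $x>x_i$ |
|---|---|---|
| $R'$ | $\frac r2(\log y_i'-a)+u_i$ | $\frac r2(\log z_i'+a)+v_i$ |
| $e^{-a}U_1+R$ | $\frac r2(\log(1+y_i)-a)+u_i$ | $\frac r2(\log z_i+a)+v_i$ |
| $e^aV_1+R$ | $\frac r2a+v_i$ | $\frac r2(\log(1+z_i)+a)+v_i$ |
| $I+R$ | $0$ | $\frac r2(\log z_i+a)+v_i$ |

Differentiating the definitions gives
$$y_i'=\frac{(1-\eta)(1+y_i)^{1+\kappa}}{\kappa x_i},\qquad z_i'=\frac{(1-\eta)z_i^{1-\kappa}(1+z_i)^{1+\kappa}}{\kappa(1-x_i)}.$$
So the contribution of $i$ to $\log\det R'-\mathcal L(R)$ is
$$\frac r2\Big(\log\frac{1-\eta}{\kappa x_i}-a\Big)-v_i-\kappa(u_i+v_i)\qquad\text{before }x_i,$$
$$\frac r2\Big(\log\frac{1-\eta}{\kappa(1-x_i)}-a\Big)-v_i\qquad\text{after }x_i.$$
Integrating and summing over $i$ gives
$$2\mathcal J(W)=r\Big(\log\frac{1-\eta}\kappa-a+h(\tfrac12-t)\Big)-2\kappa tf(P)+O_{\eta,\kappa}(e^{-a}r).$$
Use the lower bound for $h$, and take $\eta$ small and then $a$ large. ∎

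**Proof of Proposition 1.** Choose $a$ so that Lemmas S5 and S6 hold with $\varepsilon/2$. By Lemma 1(i), both $\Theta_0-\Psi$ and $\Theta_0$ satisfy the hypotheses of Lemma S4, with $C_0$ depending only on $a$. Take $N=N(\varepsilon/2,C_0)$. The upper bound of Lemma S4 for $\Theta_0-\Psi$ gives (i), and the lower bound for $\Theta_0$ gives (ii). ∎

### S3. Encoding a graph in the point of attraction

We prove Proposition 2. All constants in this subsection are absolute. We use the following consequence of the Hoffman–Wielandt inequality: rounding the eigenvalues of a symmetric matrix to $0$ or $1$ gives a nearest projection in Frobenius norm.

**The construction.** By Chebyshev's estimates there is $Q=O(m\log m)$ such that $[Q,2Q]$ contains distinct primes $p_1,\dots,p_m$. Put $D=Q^2+Q$. Let $H_v$ be the space of real functions of mean zero on the projective plane over $\mathbb F_{p_v}$. Its dimension $p_v^2+p_v$ lies in $[D,4D]$.

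The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on each plane. The representations $H_v$ are therefore absolutely irreducible, and they are pairwise inequivalent because their dimensions differ. Fix an orthonormal basis of each. Put $H=\bigoplus_vH_v$, $h=\dim H$ and $r=12h$.

Let $O_1,\dots,O_6$ be the orthogonal matrices by which the six elementary generators $I+e_{ij}$ act on $H$. The group has property (T) [3]. That is, in every orthogonal representation, the distance from a vector to the invariant subspace is at most a fixed multiple of its largest displacement by a generator. Apply this to the action by conjugation and use Schur's lemma. For every matrix $X$ on $H$,
$$\min_{c_1,\dots,c_m\in\mathbb R}\Big|X-\bigoplus_vc_vI_{H_v}\Big|\le C\max_i|O_iXO_i^T-X|.\tag{S12}$$

Let $B$ be the symmetric matrix on $H$ with the following blocks. If $uv$ is an edge of $G$, the $(u,v)$ block has ones in its first $D$ diagonal positions and zeros elsewhere. All other blocks vanish. Then $\|B\|\le3$. For a set $\Sigma$ of vertices, let $P_\Sigma$ be the projection on $\bigoplus_{v\in\Sigma}H_v$. Then
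$$|P_\Sigma B-BP_\Sigma|^2=2D\operatorname{cut}(\Sigma).$$

Write $\mathbb R^r$ as twelve copies of $H$, indexed by $p\in\{\pm1,\dots,\pm6\}$. Let $A$ act on copy $p$ as multiplication by $p$. Define an antisymmetric block matrix $K$ by
$$K_{i,-i}=O_i,\qquad K_{i,-j}=I\ \ (i\ne j),\qquad K_{1,2}=\sqrt\gamma\,B\qquad(1\le i,j\le6).$$
The blocks not determined by these formulae and antisymmetry are zero. Finally, put $E_G=[A,K]$. This matrix is symmetric and traceless, and its norm is bounded uniformly in $G$ and $\gamma\le1$. It can be computed to any inverse polynomial accuracy in polynomial time. Condition (4) holds for small $\delta$.

For a projection $P$ on $\mathbb R^r$, put
$$g_0(P)=\frac1{12}\big|[K,P]\big|^2,\qquad g(P)=-\frac{f(P)}{24\delta^4},\qquad\mu=\frac{\gamma D}3\operatorname{mc}(G).$$
Thus $-\frac\kappa2f=\varpi g$ and $v(G)=\varpi^2(r/4+\mu)$. We shall use the bound $|[X,P]|^2\le2\|X\|^2\,\mathsf d(P)$, which holds for every matrix $X$.

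**Lemma S7 (Block diagonal projections).** Some block diagonal projection $P_0$ of rank $r/2$ has $g_0(P_0)=r/2+\mu$. Every block diagonal projection $P$ satisfies
$$g_0(P)-\tau\,\mathsf d(P)\le\begin{cases}(1-\tau)r/2+\mu+C\gamma^{3/2}(1-\tau)^{-1/2}r,&0\le\tau<1,\\[2pt] (1+C\gamma-\tau)_+\,r,&\tau\ge1.\end{cases}$$

*Proof.* Let $P=\bigoplus_pP_p$, and put
$$\mathcal R=\frac16\sum_{i,j=1}^6\big|P_i+K_{i,-j}P_{-j}K_{i,-j}^T-I\big|^2.$$
Any two projections satisfy $(P'-P'')^2+(P'+P''-I)^2=I$. Hence
$$g_0(P)=\frac r2-\mathcal R+\frac\gamma6|P_1B-BP_2|^2.\tag{S13}$$
For $P_0$, take $P_i=P_\Sigma$ and $P_{-i}=I-P_\Sigma$ for all $i$, where $\Sigma$ is a maximum cut. Then $\mathcal R=0$ and the rank is $6h=r/2$.

By intersecting ranges or kernels, $|P'+P''-I|^2\ge|\operatorname{rank}P'+\operatorname{rank}P''-h|$. Summing over $i,j$ gives $\mathcal R\ge r/2-\mathsf d(P)$. The last term of (S13) is at most $C\gamma\,\mathsf d(P)$. So $g_0(P)\le(1+C\gamma)\mathsf d(P)$, which proves the case $\tau\ge1$.

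The terms of $\mathcal R$ with $i\ne j$ show that every $P_i$ and every $I-P_{-j}$ is within $C\sqrt{\mathcal R}$ of $P_1$. The terms with $i=j$ then give $|O_iP_1O_i^T-P_1|\le C\sqrt{\mathcal R}$. By (S12) and rounding, $P_1$ and $P_2$ are within $C\sqrt{\mathcal R}$ of the same $P_\Sigma$. Since $\mathcal R\le Cr$ and $D\operatorname{mc}(G)\le Cr$,
$$\frac\gamma6|P_1B-BP_2|^2\le\mu+C\gamma\sqrt{\mathcal Rr}.$$
For $\tau<1$ it follows that
$$g_0(P)-\tau\,\mathsf d(P)\le(1-\tau)\frac r2+\mu-(1-\tau)\mathcal R+C\gamma\sqrt{\mathcal Rr}.$$
The last two terms together are at most $Cr\min\{\gamma,\gamma^2/(1-\tau)\}\le C\gamma^{3/2}(1-\tau)^{-1/2}r$. ∎

**Lemma S8 (Expansion of $f$).** For any projection $P$, put
$$\Omega=\delta^{-1}[A,P],\qquad K_P=PK(I-P)+(I-P)KP.$$
Then
$$g(P)=g_0(P)-\Big(\frac1{48}+O(\delta)\Big)|\Omega+2K_P|^2+O\big(\delta\,\mathsf d(P)\big).$$

*Proof.* Let $Y$ be symmetric with $\|Y\|\le1$, and let $P(t)$ be the projection on the image of the range of $P$ under $e^{tY/2}$. Then
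$$P'(t)=\tfrac12\big\{(I-P(t))YP(t)+P(t)Y(I-P(t))\big\}.$$
The function $t\mapsto\Lambda_{e^{tY}}(P)$ has first derivative $\operatorname{tr}(P(t)Y)$ and second derivative $\frac12|[Y,P(t)]|^2$. Also $|[Y,P'(t)]|\le\|Y\|\,|[Y,P(t)]|$. Gronwall's inequality and Taylor's formula give
$$\Lambda_{e^Y}(P)=\operatorname{tr}(PY)+\tfrac14\big(1+O(\|Y\|)\big)\big|[Y,P]\big|^2.$$

By the symmetric Baker–Campbell–Hausdorff formula, $\log U_1$ and $\log V_1$ equal $\pm\delta A+\delta^3E_G+O(\delta^5)$ in operator norm. The remainders are traceless, so their traces against $P$ are $O(\delta^5\mathsf d(P))$. Moreover $\operatorname{tr}(PE_G)=\delta\langle\Omega,K\rangle$. Therefore
$$\delta^{-4}f(P)=2\langle\Omega,K\rangle+\tfrac12|\Omega|^2+O(\delta)\big(|\Omega|^2+\mathsf d(P)\big).$$
The matrix $\Omega$ is off-diagonal with respect to $P$, so $\langle\Omega,K\rangle=\langle\Omega,K_P\rangle$. Finally $|K_P|^2=12g_0(P)\le C\mathsf d(P)$. Completing the square gives the result. ∎

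**Proof of Proposition 2.** (i) By Lemma S8, $g(P)\le C_1\mathsf d(P)$ for an absolute constant $C_1$. So $\max_P\{g(P)-\tau\,\mathsf d(P)\}$, which is always non-negative, vanishes for $\tau\ge C_1$.

Suppose that $g(P)>0$. Lemma S8 then gives $|\Omega|\le C\sqrt r$. The distinct eigenvalues of $A$ differ by at least one, so $P$ is within $C\delta\sqrt r$ of its block diagonal part. After rounding, $P$ is within $C\delta\sqrt r$ of a block diagonal projection $\widetilde P$. Thus
$$g(P)\le g_0(\widetilde P)+C\delta r,\qquad|\mathsf d(P)-\mathsf d(\widetilde P)|\le C\delta r.$$
The bounds of Lemma S7 are non-negative. For $\tau\le C_1$ they therefore hold for $g$ and for all projections, with an additional error $C\delta r$. Substituting $y=\varpi\tau$ and integrating gives
$$\int_0^1\Phi(y)\,dy\le\varpi^2\int_0^{C_1}\max_P\{g(P)-\tau\,\mathsf d(P)\}\,d\tau\le\varpi^2\Big(\frac r4+\mu+C(\gamma^{3/2}+\delta)r\Big).$$

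(ii) Take $P_0$ from Lemma S7. The diagonal blocks of $K_{P_0}$ vanish. Define a symmetric matrix $X$ by
$$X_{pq}=-\frac{2(K_{P_0})_{pq}}{p-q}\quad(p\ne q),\qquad X_{pp}=0.$$
Then $\|X\|\le C$ and $[A,X]=-2K_{P_0}$. Since $X$ is off-diagonal with respect to $P_0$, we have $[[X,P_0],P_0]=X$.

The matrix $[X,P_0]$ is antisymmetric, so $P=e^{\delta[X,P_0]}\star P_0$ is a projection of rank $r/2$. It equals $P_0+\delta X+O(\delta^2)$ in operator norm. Hence $\|\Omega+2K_P\|\le C\delta$, and Lemma S8 gives $g(P)\ge r/2+\mu-C\delta r$. With $t=\varpi/2$,
$$-\kappa tf(P)-(t^2+t^4)r=\varpi^2\Big(g(P)-\frac r4-\frac{\varpi^2r}{16}\Big)\ge v(G)-C\delta\varpi^2r.\qquad∎$$

### S4. Hardness of the likelihood and of bridge sampling

**Proof of Theorem 2.**

*Choice of constants.* Put $\varepsilon=\varpi^2\gamma\varepsilon_0/2880$. Since $Dm\ge r/48$, the two cases of Gap Max-Cut give, respectively,
$$v(G)\ge v(G_0)+20\varepsilon r\qquad\text{and}\qquad v(G)\le v(G_0)-20\varepsilon r.\tag{S14}$$
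We fix the constants in the following order.

1. Choose $\gamma$, and then $\delta$, so small that $\varpi\le\frac12$ and both error terms in Proposition 2 are at most $\varepsilon r$. This only requires $\gamma^{3/2}+\delta$ to be a small multiple of $\gamma\varepsilon_0$.
2. Take $a$ and $N$ from Proposition 1, and put $L=a+1$ and $n=Nr$.
3. Choose $c$ small and $S_0$ large, as required below. In particular, $c\le\varepsilon/N$ and $\epsilon_S\le\varepsilon/(2N)$ for $S\ge S_0$.

None of these constants depends on $G$, $m$ or $\sigma_n$.

In Algorithm 1, replace $U,V,M_0,M_1$ by rational symmetric matrices within $1/n$ of them in operator norm, keeping $U$ and $V$ diagonal. This changes the logarithms of the Poisson kernels by $O(n)$, uniformly in $\xi$. Together with the error in Theorem 1, this costs at most $\varepsilon nr$ when $m$ is large. Before rounding, the pair $(M_1^{-1/2}\star U,\ M_1^{-1/2}\star V)$ is exactly the pair in Proposition 1 for the matrices $U_1,V_1$ of Proposition 2. Write $Z$ for its integral.

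(i) The function $\Phi$ is $(r/2)$-Lipschitz. By (5) and Proposition 2(i), for large $m$ and every flag,
$$\mathcal T(\xi)\le\int_0^1\Phi+\frac rn\le v(G)+2\varepsilon r.\tag{S15}$$
Proposition 1 and Proposition 2(ii) now give
$$J_0+v(G)-2\varepsilon r\le\frac1n\log Z\le J_0+v(G)+3\varepsilon r.\tag{S16}$$
By (2) and Theorem 1(i),
$$\Big|\frac1n\log\frac{p_T^{M_1}(U,V)}{p_T(I,I)}-J_0-v(G)\Big|\le4\varepsilon r.$$
The same holds for $M_0$ and $G_0$. By (S14), the logarithm of $p_T^{M_1}(U,V)/p_T^{M_0}(U,V)$ is at least $12\varepsilon n^2/N$ in the first case, and at most $-12\varepsilon n^2/N$ in the second. So test (a) solves Gap Max-Cut.

(ii) In the second case of (S14), every flag satisfies $\mathcal T\le v(G_0)-18\varepsilon r$ by (S15). Test (b) therefore always rejects.

Consider the first case. Put $X=M_1^{-1/2}\star X_{T/2}$, and let $\xi$ be its eigenflag. Let $\mathcal B=\{\mathcal T\le v(G)-8\varepsilon r\}$. By Proposition 1(i) and (S16), the integral over $\mathcal B$ is at most $e^{-5\varepsilon nr}Z$. Now apply Theorem 1(ii). Except with probability $e^{-4\varepsilon nr}+e^{-n^2}$, the event $\mathcal G$ holds and
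$$\mathcal T(\xi)\ge v(G_0)+12\varepsilon r.$$

Suppose also that the coupling succeeds. Write $\varphi=\varphi(T/2)$ and $\widehat Y=\varphi^{-1}\log(M_1^{-1/2}\star\widehat X)$. On $\mathcal G$ we have $|\log X|\le2\varphi n^{3/2}$. Since $\log$ is $1$-Lipschitz,
$$|\widehat Y-\rho_\xi|\le(2c+\epsilon_S)n^{3/2}.$$
By the Hoffman–Wielandt inequality, $|\widehat Y-\rho_{\widehat\xi}|$ obeys the same bound. Lemma 1(ii) and the Lipschitz property of $\Psi$ give
$$|\mathcal T(\widehat\xi)-\mathcal T(\xi)|\le C(c+\epsilon_S)^{1/2}Nr,$$
with $C$ absolute. This is at most $\varepsilon r$ if $c$ is small and $S_0$ is large. Hence $\mathcal T(\widehat\xi)\ge v(G_0)+11\varepsilon r$ with inverse polynomial probability, and test (b) then accepts.

These margins allow the test to be run in finite precision. It suffices to know $\kappa$ to a fixed accuracy. It also suffices to find, to accuracy $n^{-2}$, an ordered eigenbasis of some matrix within AI distance one of $M_1^{-1/2}\star\widehat X$. This takes time polynomial in the size of $\widehat X$.

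Repeating the test polynomially many times solves Gap Max-Cut with one-sided error. Therefore $\mathrm{NP}=\mathrm{RP}$. ∎
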